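# Near Neighbor Search without False Negatives in a Constant Number of Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study near neighbor data structures that use polynomial space, read a constant number of memory cells and never miss a close point. The hashing of Pacuk, Sankowski, Węgrzycki and Wygocki [1] gives such a structure for $l_p$, with one probe and approximation $c=O(\max\{\sqrt d,\,d^{1-1/p}\})$. We determine how far the exponent of $d$ can be improved. For $n$ points in dimension $(\log n)^{\omega(1)}\le d\le n^{o(1)}$, and cells that hold a constant number of points, the optimal exponent is:

- $1/2$ for one probe, in **every** $d$-dimensional normed space,
- $\max\{\frac1{2t},\frac1{\max\{p,2\}}\}$ for any constant number $t$ of probes in $l_p$, $p\in[1,\infty]$.

The upper bounds lose a factor $O(d^\varepsilon)$ and use $n^{O(1/\varepsilon)}$ cells, for any fixed $\varepsilon>0$. The lower bounds hold in the cell-probe model and lose a factor polylogarithmic in $n$. If cells have only polylogarithmically many bits, the exponent of [1] is optimal.

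## 1 Introduction

In the *near neighbor* problem we preprocess a set $P$ of at most $n$ points in a normed space $(\mathbb R^d,\|\cdot\|)$. A query $q$ asks whether some point of $P$ lies within a fixed radius of $q$. We scale this radius to $1$. In high dimensions one usually accepts an approximation factor $c\ge1$ and a small probability of error. We allow errors in one direction only.

**Definition 1.** A *$(c,t,S,w)$-scheme* stores $P$ in $S$ cells of $w\ge 1$ bits and answers a query after reading at most $t$ cells, chosen adaptively. The preprocessing and the query algorithm share a random string. For every $P$ and $q$:

- if $\|x-q\|\le1$ for some $x\in P$, the answer is YES for every random string,
- if $\|x-q\|>c$ for all $x\in P$, the answer is NO with probability at least $1/2$.

All points lie in the ball of radius $d^2$ around the origin, so $O(d\log d)$ bits describe a point up to distance $1$. All maps are assumed to be measurable.

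The fast-query structure of [1] writes each point into all buckets adjacent to its own, and a query inspects a single bucket. Hash the bucket names into $\mathrm{poly}(n)$ cells and record which cells are occupied. This gives a scheme for $l_p$ with $t=w=1$ and $c=O(\max\{\sqrt d,d^{1-1/p}\})$. The authors show that their hash family cannot do substantially better. They ask whether the restriction on $c$ can be relaxed or is essential.

We answer this question for constant $t$ and $(\log n)^{\omega(1)}\le d\le n^{o(1)}$. In the table below, exponent $\alpha$ means two things. First, $c=O(d^{\alpha+\varepsilon})$ is achievable with polynomially many cells for every fixed $\varepsilon>0$. Second, $c\ge d^\alpha/\mathrm{polylog}(n)$ is necessary even with $2^{\mathrm{polylog}(n)}$ cells.

| Norm | Probes | Bits per cell | Exponent $\alpha$ | Upper bound | Lower bound |
|---|---|---|---|---|---|
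| $l_p$ | $t$ | $\mathrm{polylog}(n)$ | $\max\{\frac12,1-\frac1p\}$ | [1] | Theorems 1, 2 |
| any | $1$ | $O(d\log d)$ | $\frac12$ | Theorem 3 | Theorem 1 |
| $l_p$ | $t$ | $O(d\log d)$ | $\max\{\frac1{2t},\frac1{\max\{p,2\}}\}$ | Theorems 3, 4 | Theorem 1 |

The lower bounds in the last two rows remain true for cells of $n^{o(1)}$ bits.

The second row is our main result. In $l_\infty$ it improves the approximation from $d$ to $d^{1/2+\varepsilon}$ without an additional probe. It also says that the one-probe exponent does not depend on the norm. This is special to search without false negatives, since with two-sided error one probe gives constant approximation in $l_1$ and $l_2$ [2, 3]. By the third row, for finite $p$ the exponent decreases with each of the first $\lceil p/2\rceil$ probes and then stays fixed.

The improvement comes from changing what a cell means. In [1], a close point is guaranteed to be in the bucket that the query reads. Our hash functions give no such guarantee. Instead, the cell holds a few data points, from which the query can *verify* that nothing was missed.

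## 2 Related Work

### 2.1 Near neighbors in the cell-probe model

Chakrabarti and Regev [4] used round elimination [5, 6] to bound the number of probes for approximate *nearest* neighbor search in the Hamming cube. Liu, Pan and Yin [7] studied that problem with limited adaptivity. The difficulty there is the unknown radius, whereas our radius is fixed.

For $l_\infty$, Indyk [8] gave a deterministic search tree with approximation $O(\log\log d)$, whose depth grows with $n$. The lower bounds of [9, 10] concern approximations of this order. For $2<p<\infty$, Bartal and Gottlieb [11] improve an approximate neighbor repeatedly, by centering a Mazur map at it and searching in $l_2$. This was developed further in [12, 13]. The structures of [11–13] can miss close points. Section 4.1 borrows their iteration and replaces the Euclidean search by our Lemma 3.

### 2.2 Search without false negatives

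Pagh [14] removed false negatives from locality-sensitive hashing in the Hamming space, and [1] did so in $l_p$. Wygocki [15] sharpened the analysis of such hash functions, with a restriction on $c$ of the same order. Smaller $c$ was reached by Sankowski and Wygocki [16] in $l_2$, by Ahle [17] in the Hamming space, and by Wei [18] for $p\le2$. These structures make many probes. For instance, [16] splits a query among about $d/\log n$ instances.

Liu [19] proved that deterministic approximate search in the Hamming cube needs $d^{1-o(1)}$ probes with polynomial space, and Yin [20] gave average-case and Las Vegas bounds. Our Lemma 4, and the bound (2) that follows from it, are Gaussian versions of their isoperimetric argument. We are not aware of an earlier constant-probe scheme that beats the exponent of [1] in our range of $d$. Nor are we aware of an earlier polynomial lower bound on $c$ that holds in every norm.

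## 3 Basic Construction

We write $|\cdot|$ for the Euclidean norm. For $q\in\mathbb R^N$ and $\rho\in[0,\infty)^N$ with $|\rho|\le1$, let
$$\mathrm{Box}(q,\rho)=\{x:\ |x_i-q_i|\le\rho_i\text{ for all }i\}.$$
This box lies in the Euclidean unit ball around $q$. We show that one probe suffices either to prove that the box is empty or to find a point at Euclidean distance $O(N^\varepsilon)$ from $q$.

Fix a number of levels $J\ge1$ and put $K=N^{1/J}$. For $0\le j\le J$ define a sampling rate and a radius:
$$\pi_j=K^j/N,\qquad R_j=10^{4j}\sqrt K .$$
Let $T_0=0$ and $T_j=R_j\sqrt{\pi_j}$ for $j\ge1$. Define the truncated distance
$$D_j(x,y)=\Big(\sum_i\min\{(x_i-y_i)^2,\,T_j^2\}\Big)^{1/2}.$$
It satisfies the triangle inequality, and $D_j(x,y)\le|x-y|$.

A *vector of level* $j\ge1$ is a random $v\in\mathbb R^N$ with independent coordinates. Each coordinate is a standard Gaussian with probability $\pi_j$, and zero otherwise. (Sampling at several rates is a standard device, used for example in [3].) The hash function is
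$$h_v(x)=\Big\lfloor \frac{64\langle v,x\rangle}{T_j}\Big\rfloor \bmod 64 .$$
As in [1], we compare hashes up to a difference of one. Two hashes are *adjacent* if they differ by $-1$, $0$ or $1$ modulo $64$.

**Lemma 1 (Distant points have distant hashes).** *Let $v$ have level $j$. Suppose that $D_j(x,q)\ge3R_j$, or that $j=J$ and $|x-q|\ge R_J$. Then $h_v(x)$ and $h_v(q)$ are adjacent with probability at most $1/8$.*

*Proof.* Let $z=x-q$, and let $V$ be the sum of $z_i^2$ over the support of $v$. In the second case $\pi_J=1$, so $V\ge T_J^2$.

In the first case put $s_i=\min\{z_i^2/T_j^2,1\}$, so that $\pi_j\sum_i s_i\ge9$. If $V<T_j^2$, the sum of $s_i$ over the support is below $1$. Markov's inequality and the bound $e^{-s}\le1-(1-1/e)s$ on $[0,1]$ give
$$\mathbb P[V<T_j^2]\le e\prod_i\big(1-\pi_j(1-1/e)s_i\big)\le e^{1-9(1-1/e)}<0.01 .$$

Now condition on a support with $V\ge T_j^2$. Then $G=64\langle v,z\rangle/T_j$ is Gaussian with standard deviation at least $64$. Adjacent hashes force $G$ to be within distance $2$ of $64\mathbb Z$. A unimodal density $\varphi$ satisfies $\sum_{m\in\mathbb Z}\varphi(s+64m)\le\frac1{64}+\max\varphi$. So this event has probability at most $4\big(\frac1{64}+\frac1{64\sqrt{2\pi}}\big)<0.09$. ∎

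A point of the box may also get a distant hash, because many small differences can add up in $\langle v,x-q\rangle$. We prevent this by erasing small differences from a reference point $y$. At level $j$, define the *shrinking map*
$$\psi_{j,y}(x)=x-\mathrm{clip}(x-y),$$
where $\mathrm{clip}$ truncates each coordinate to $[-T_{j-1},T_{j-1}]$. Note that $\psi_{1,y}$ is the identity, and that
$$|\psi_{j,y}(x)-x|=D_{j-1}(x,y).$$

Given $q$, $\rho$ and $y$, put
$$I=\{i:\ |q_i-y_i|+\rho_i>T_{j-1}\},\qquad E(v)=|\langle v,\psi_{j,y}(q)-q\rangle|+\sum_{i\in I}|v_i|\rho_i .$$
We call $v$ *safe* if $E(v)\le T_j/64$. A query that knows $y$ can test this.

**Observation 1 (Safe vectors miss nothing).** *If $v$ is safe, then $h_v(\psi_{j,y}(x))$ is adjacent to $h_v(q)$ for every $x\in\mathrm{Box}(q,\rho)$.*

*Proof.* Write $\psi=\psi_{j,y}$. For $i\notin I$ we have $\psi(x)_i=y_i=\psi(q)_i$. For $i\in I$ we have $|\psi(x)_i-\psi(q)_i|\le\rho_i$, since $\psi$ is $1$-Lipschitz in each coordinate. Hence $|\langle v,\psi(x)-q\rangle|\le E(v)\le T_j/64$. ∎

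The data point is shrunk here, but the query is not. This lets the query compute its hashes before it learns $y$.

**Lemma 2 (Most vectors are safe).** *If $|\rho|\le1$ and $D_{j-1}(y,q)\le4R_{j-1}$, then a vector of level $j$ is unsafe with probability at most $1/8$.*

*Proof.* We first show that $\#I\le68/\pi_{j-1}$. For $j=1$ this holds because $\pi_0=1/N$. For $j>1$, every $i\in I$ has $|q_i-y_i|>T_{j-1}/2$ or $\rho_i>T_{j-1}/2$. Thus
$$\#I\le\frac{4(16R_{j-1}^2+1)}{T_{j-1}^2}\le\frac{68}{\pi_{j-1}} .$$
Applying the Cauchy–Schwarz inequality to both terms of $E(v)$ gives
$$\mathbb E\,E(v)\le\sqrt{\pi_j}\,D_{j-1}(q,y)+\pi_j\sqrt{\#I}\le\sqrt{\pi_j}\,\big(4R_{j-1}+\sqrt{68K}\big)\le13\cdot10^{-4}\,T_j .$$
The claim follows from Markov's inequality. ∎

So each level needs a reference point that is good at the previous level. The preprocessing can find all these points in advance, for every possible sequence of hashes.

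**Lemma 3 (Box search).** *Let $P\subset\mathbb R^N$ have at most $n$ points and let $0<\delta<1$. Put*
$$k=\lceil4\ln(J(n+1)/\delta)\rceil,\qquad A=2R_J=2\cdot10^{4J}N^{1/(2J)}.$$
*There is a table of $64^{kJ}$ cells, each holding at most $J$ points of $P$, with the following property. A query $(q,\rho)$ with $|\rho|\le1$ reads one cell and then does one of three things:*

- *it returns $x\in P$ with $|x-q|\le A$,*
- *it declares that $P\cap\mathrm{Box}(q,\rho)=\emptyset$, and this declaration is always correct,*
- *it fails, which happens with probability at most $\delta$.*

*Proof.* Draw $k$ independent vectors of each level. The address of $q$ is the sequence of its $kJ$ hashes.

*The table.* Fix an address, and let $P_0=P$ and $y_0=0$. For $j=1,2,\dots,J$, let $P_j$ consist of those $x\in P_{j-1}$ that pass the following test: for at least half of the vectors $v$ of level $j$, the hash $h_v(\psi_{j,y_{j-1}}(x))$ is adjacent to the corresponding entry of the address. If $P_j$ is empty, stop. Otherwise let $y_j$ be its first point. The cell stores the points $y_1,\dots,y_r$ obtained in this way, where $0\le r\le J$.

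*The query.* Call level $j$ *certified* if at least half of its vectors are safe for the reference point $y_{j-1}$.

- If $r=J$ and $|y_J-q|\le A$, return $y_J$.
- If $r<J$ and levels $1,\dots,r+1$ are certified, declare the box empty.
- Otherwise, fail.

The declaration is correct. By Observation 1, a data point in the box would belong to each of $P_1,\dots,P_{r+1}$, and the last of these sets is empty.

*The probability of failure.* Fix the query and consider its cell. We expose the levels in order and maintain the invariant
$$D_j(x,q)\le4R_j\quad\text{for all }x\in P_j .$$
It holds for $j=0$, since $D_0=0$. Suppose that it holds for $j-1$ and that level $j$ is reached. The set $P_{j-1}$ and the map $\psi=\psi_{j,y_{j-1}}$ do not depend on the vectors of level $j$.

By Hoeffding's inequality, at least half of $k$ independent events of probability at most $1/8$ occur with probability at most $e^{-k/4}$. So by Lemmas 1 and 2, except with probability $(n+1)e^{-k/4}$:

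- level $j$ is certified,
- every $x\in P_j$ has $D_j(\psi(x),q)<3R_j$, and also $|\psi(x)-q|<R_J$ if $j=J$.

Every $x\in P_{j-1}$ satisfies $|\psi(x)-x|=D_{j-1}(x,y_{j-1})\le8R_{j-1}\le R_j$. This proves the invariant for $j$. For $j=J$ it also gives $|x-q|\le2R_J$ for all $x\in P_J$. Hence the query fails with probability at most $J(n+1)e^{-k/4}\le\delta$. ∎

Taking all $\rho_i$ equal already gives approximation $O(d^{1/2+\varepsilon})$ in $l_\infty$ with one probe. For other norms, in both the upper and the lower bounds, we use the following form of John's theorem [21].

**Fact 1 (John).** *For every norm on $\mathbb R^d$ there are an inner product, Euclidean unit vectors $f_1,\dots,f_N$ with $N\le d^2$, and weights $\lambda_i>0$ with $\sum_i\lambda_i=d$, such that for all $z$*
$$\max_i|\langle f_i,z\rangle|\le\|z\|\le|z|,\qquad\sum_i\lambda_i\langle f_i,z\rangle^2=|z|^2 .$$

### 3.1 Tightness of bounds

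We now show that no scheme, in any norm, does substantially better. Throughout, let $a=\lceil\log_2(nS)\rceil+5$.

**Theorem 1.** *Let $n\ge(500t^2(a+w))^{t+1}$. Every $(c,t,S,w)$-scheme, for any norm on $\mathbb R^d$, satisfies*
$$c\ge\frac{d^{1/(2t)}}{500\,(ta)^{3/2}} .\tag{1}$$
*If the norm is $l_p$ with $p\in[1,\infty]$, then also*
$$c\ge\frac{d^{1/\max\{p,2\}}}{500\sqrt{ta}} .\tag{2}$$

We will use Gaussian inputs, so we first extend the scheme to all of $\mathbb R^d$. Discard the data points outside the ball of radius $d^2$, and answer YES whenever $\|q\|>d^2-1$. This creates no false negatives, and the guarantee on NO answers remains valid for $\|q\|\le d^2-1$.

We may assume that exactly $t$ probes are made. A *transcript* is a sequence of $t$ addresses and $t$ cell contents. Put
$$\sigma=\frac1{3\sqrt{ta}},\qquad M=t(a+w)+5 .$$
We work in a subspace with a Euclidean norm such that $\|\cdot\|\le|\cdot|$. A *cloud* around a point $u$ of this subspace is a set of $M$ independent samples from $\gamma=\mathcal N(u,\sigma^2\mathrm{Id})$.

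**Lemma 4 (A cloud cannot be ruled out).** *Let a random data set contain a cloud around $u$, and let $q\sim\gamma$ be independent of it. For every random string, the scheme answers NO with probability at most $1/10$.*

*Proof.* For a transcript $\tau$, let $X_\tau$ be the set of queries in the subspace that, given the contents in $\tau$, probe the addresses in $\tau$ and answer NO. Let $Y_\tau$ be the set of points at Euclidean distance at least $1$ from $X_\tau$. If $\tau$ agrees with the memory, then the cloud lies in $Y_\tau$, because there are no false negatives.

Gaussian concentration [22] states that $\gamma(X)\gamma(Y)\le e^{-1/(4\sigma^2)}$ for sets $X,Y$ at Euclidean distance at least $1$. Call $\tau$ *heavy* if $\gamma(X_\tau)\ge2^{-ta}/20$. A heavy transcript has
$$\gamma(Y_\tau)\le20\cdot2^{ta}e^{-9ta/4}\le1/2 .$$
There are at most $2^{t(a+w)}$ transcripts. So the probability that some heavy one agrees with the memory is at most $2^{t(a+w)-M}=1/32$.

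At most $2^{ta}$ transcripts agree with a given memory. If none of them is heavy, the answer is NO with probability at most $1/20$. ∎

Next we hide a cloud in a larger instance. Let
$$b=3c,\qquad k=\lceil500t^2ab^2/\sigma^2\rceil,\qquad\ell=500t^2w .$$
A pair $(q,u)$ is *linked* if $u\sim\mathcal N(0,(b^2-\sigma^2)\mathrm{Id})$ and $q-u\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of $u$.

For $e\in\{0,1\}$ and $0\le r\le t$ we define a distribution $\mu_r^e$ of inputs for two players. Alice gets $q\in\mathbb R^{ak^r}$. Bob gets an object $Z$ that determines a list of $\ell^r$ *centers* in the same space. The definition is recursive and passes through intermediate distributions $\nu_r^e$.

- Under $\mu_0^1$, the pair $(q,u)$ is linked and $Z=u$ is the only center. Under $\mu_0^0$, the vectors $q$ and $Z=u$ have the same marginals but are independent.
- Under $\nu_r^e$, choose a uniform *hidden index* $j\in[\ell]$ and draw $(q,Z_j)\sim\mu_{r-1}^e$. Draw the other $Z_{j'}$ independently from Bob's marginal. Alice gets $q$. Bob gets $(Z_1,\dots,Z_\ell)$, with all their centers.
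- Under $\mu_r^e$, choose a uniform $i\in[k]$ and draw $(q_i,Z')\sim\nu_r^e$. For $i'\ne i$, draw independent linked pairs $(q_{i'},u_{i'})$ of the same dimension. Alice gets $q=(q_1,\dots,q_k)$. Bob gets $Z=(i,u_{-i},Z')$, where $u_{-i}=(u_{i'})_{i'\ne i}$. His centers are obtained by inserting each center of $Z'$ into $u_{-i}$ at position $i$.

By induction, the marginals of the two players do not depend on $e$, and Alice's marginal is $\mathcal N(0,b^2\mathrm{Id})$. Moreover, conditioned on $Z$ and the hidden indices:

- **(P1)** under $\mu_t^1$, we have $q\sim\mathcal N(u^*,\sigma^2\mathrm{Id})$ for one of the centers $u^*$,
- **(P0)** under $\mu_t^0$, the coordinates of $q$ are independent, and $a$ of them have law $\mathcal N(0,b^2)$.

In one *round*, Alice sends $a$ bits and Bob replies with $w$ bits.

**Lemma 5.** *In any randomized $t$-round protocol, the probabilities that Alice outputs NO under $\mu_t^0$ and under $\mu_t^1$ differ by at most $1/5$.*

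This lemma is proved in Appendix A.

*Proof of Theorem 1.* Suppose that (1) fails. Then $k\le41000\,t^3a^2c^2\le d^{1/t}/(2a)$, so $m:=ak^t\le d/2$.

We choose a subspace by the argument of Dvoretzky and Rogers [23]. Suppose that $g_1,\dots,g_{i-1}$ have been selected among the vectors of Fact 1, where $i\le m$. Let $\Pi$ project onto their orthogonal complement. Since $\sum_s\lambda_s|\Pi f_s|^2=d-i+1\ge d/2$, some $f_s$ has $|\Pi f_s|^2\ge1/2$. Put $g_i=f_s$ and $e_i=\Pi g_i/|\Pi g_i|$. The vectors $e_1,\dots,e_m$ are orthonormal, and
$$\langle g_i,e_i\rangle\ge1/\sqrt2,\qquad\langle g_i,e_{i'}\rangle=0\quad\text{for }i'>i .$$
We identify their span with $\mathbb R^m$.

The scheme gives a $t$-round protocol. Bob draws a cloud around each center and builds the memory for these $\ell^tM\le n$ points. Alice sends addresses, and Bob replies with their contents. By (P1) and Lemma 4, the answer under $\mu_t^1$ is NO with probability at most $1/10$.

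Under $\mu_t^0$, condition on $Z$, the hidden indices and the data set, and fix a data point $x$. Expose the coordinates of $q$ in increasing order. If $i$ is one of the $a$ coordinates in (P0), then given the earlier coordinates, $\langle g_i,q-x\rangle$ is Gaussian with standard deviation at least $b/\sqrt2$. It lies in $[-c,c]$ with probability at most $2c/(b\sqrt\pi)<1/2$. Hence $\mathbb P[\|q-x\|\le c]\le2^{-a}$. Some data point is therefore within distance $c$ of $q$ with probability at most $n2^{-a}\le1/32$.

Since $1\le c\le\sqrt d/500$, we have $\mathbb E|q|^2=b^2m\le d^2$, and so $\mathbb P[\|q\|>d^2-1]\le1/20$. Thus the answer under $\mu_t^0$ is NO with probability at least $\frac12(1-\frac1{32}-\frac1{20})>0.45$. This contradicts Lemma 5 and proves (1).

Now suppose that (2) fails. Since $c\ge1$, we have $d>500^2a$. Use the Euclidean norm $|z|=\kappa\|z\|_2$ with $\kappa=\max\{1,d^{1/p-1/2}\}$, which dominates $\|z\|_p$. Let the data be one cloud around $0$, and let $q$ be one more sample.

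The coordinates of $q$ have standard deviation $\sigma'=\sigma/\kappa$, so its density is at most $(\sigma'\sqrt{2\pi})^{-d}$. An $l_1$ ball of radius $\sigma'd/5$ has volume at most $(2e\sigma'/5)^d$, so it contains $q$ with probability at most $2^{-d}$. Hence, with probability at least $31/32$, every data point $x$ satisfies
$$\|q-x\|_p\ge d^{1/p-1}\|q-x\|_1>\frac{\sigma'd^{1/p}}5=\frac{d^{1/\max\{p,2\}}}{15\sqrt{ta}}>c .$$
Also $\mathbb E|q|^2\le d$. As before, the answer is NO with probability above $0.45$, contradicting Lemma 4. ∎

The long cells in Lemma 3 are necessary. With short cells, the term $d^{1-1/p}$ of [1] cannot be avoided either.

**Theorem 2.** *Let $n\ge d\ge3$ and $p\in[1,\infty]$. Every $(c,t,S,w)$-scheme for $l_p$ satisfies*
$$c\ge\frac{d^{1-1/p}}{6t(a+w)} .$$

The proof is in Appendix B.

## 4 The algorithm

We now turn box search into schemes that match Theorem 1. We describe them as if a cell could hold exact data points. To meet Definition 1, move each data point to a fixed $1$-net of the ball of radius $d^2$, and run the structure with radius $2$. The net has at most $(3d^2)^d$ elements, so a point together with its index in $P$ takes $O(d\log d+\log n)$ bits. The approximation changes from $c$ to $2c+1$.

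In both theorems below, $\varepsilon\in(0,1)$ and $t$ are fixed, $n$ is large enough, and the constants in $c$ and $w$ may depend on $\varepsilon$ and $t$. We use Lemma 3 with $J=\lceil1/\varepsilon\rceil$ and $N\le d^2$, so $A=O(d^\varepsilon)$. A failure is answered by YES.

**Theorem 3.** *Every norm on $\mathbb R^d$ has a scheme with one probe and:*

- *approximation $c=O(d^{1/2+\varepsilon})$,*
- *$S=n^{O(1/\varepsilon)}$ cells of $w=O(d\log d+\log n)$ bits.*

*With probability at least $1-1/n$, a query either answers NO or returns a data point within distance $c$.*

*Proof.* Take $f_i$ and $\lambda_i$ from Fact 1. Put $\rho_i=\sqrt{\lambda_i/d}$, so that $|\rho|=1$, and define
$$F(x)=\big(\rho_i\langle f_i,x\rangle\big)_{i\le N}.$$
Apply Lemma 3 to $F(P)$ with $\delta=1/n$, and ask the query $(F(q),\rho)$. The cells store the original points, from which the query recomputes their images.

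If $\|x-q\|\le1$, then $F(x)\in\mathrm{Box}(F(q),\rho)$. So we may answer NO when the box is declared empty. If a point $x$ is returned, we answer YES, and
$$\|x-q\|\le|x-q|=\sqrt d\,|F(x)-F(q)|\le A\sqrt d .\qquad∎$$

### 4.1 More probes

In Lemma 3 the side lengths of the box may depend on the query. This allows us to combine it with Mazur maps centered at the previous answer, following [11].

**Theorem 4.** *For $p\in[2,\infty]$, the space $l_p$ of dimension $d$ has a scheme with $t$ probes and:*

- *approximation $c=O\big(d^{\max\{1/(2t),\,1/p\}+\varepsilon}\big)$,*
- *$S=n^{O(1/\varepsilon)}$ cells of $w=O(d\log d+\log n)$ bits.*

*With probability at least $1-1/n$, a query either answers NO or returns a data point within distance $c$.*

*Proof.* Write $[z]_s=d^{-1/s}\|z\|_s$ and $B_r=8^rA$. Unless it fails or answers NO, probe $r$ will return a data point $x$ with $[x-q]_{2r}\le B_r$.

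Let $y$ be the point returned by probe $r-1$, with $y=0$ for $r=1$. Put $\phi(s)=\mathrm{sign}(s)|s|^r$ and $W=r(2B_{r-1})^{r-1}$, and define
$$F(x)_i=\frac{\phi(x_i-y_i)}{W\sqrt d},\qquad\rho_i=\frac{r(|q_i-y_i|+1)^{r-1}}{W\sqrt d}.$$
The preprocessing builds the table of Lemma 3 for $F(P)$, for every $r$ and every possible $y$. It uses $\delta=1/(tn)$ and independent hash functions for different $r$. There are at most $tn$ tables. Probe $r$ asks the query $(F(q),\rho)$ in the table of $(r,y)$.

For $r=1$ we have $|\rho|=1$. For $r>1$, Minkowski's inequality gives
$$|\rho|\le\frac{r\,([q-y]_{2r-2}+1)^{r-1}}W\le1 .$$
If $\|x-q\|_p\le1$, then $\|x-q\|_\infty\le1$, and $F(x)\in\mathrm{Box}(F(q),\rho)$ by the mean value theorem. So we may answer NO when the box is declared empty.

Suppose instead that $x$ is returned. Among intervals of a given length, the integral of $\phi'$ is smallest on the one centered at zero. Hence $|\phi(s)-\phi(s')|\ge2^{1-r}|s-s'|^r$, and
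$$[x-q]_{2r}^r\le2^{r-1}W\,|F(x)-F(q)|\le r\,4^{r-1}B_{r-1}^{r-1}A\le B_r^r .$$

After $t$ probes we have $\|x-q\|_{2t}\le d^{1/(2t)}B_t$. Comparing the $l_p$ and $l_{2t}$ norms gives $\|x-q\|_p\le d^{\max\{1/(2t),1/p\}}B_t$. Some probe fails with probability at most $t\delta=1/n$. ∎

In the real RAM, this scheme has preprocessing time polynomial in $n$ and $d$, and query time $O(d\log n)$. It can also report *all* close points, as [1] does. Attach to each cell of the last probe its list $P_J$. By the proof of Lemma 3, except with probability $1/n$, either the answer is NO, or all levels are certified and every listed point is within distance $c$. When all levels are certified, the list contains every point within distance $1$. The query can check these conditions and scan $P$ if they do not hold. Its output is then always correct, and its expected time is $O(d(\log n+\text{output size}))$.

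## 5 Conclusion and Future Work

For $(\log n)^{\omega(1)}\le d\le n^{o(1)}$ and polynomial space, the two terms in the approximation of [1] have different causes. The term $d^{1-1/p}$ is forced by short cells and disappears when a cell can hold a few points. The term $\sqrt d$ is forced, in every norm, by making one probe without false negatives. In $l_p$, a larger constant number of probes improves the exponent only for $p>2$, and only down to $1/p$.

Three questions remain open. For $t\ge2$ the exponent lies between $1/(2t)$ and $1/2$ and depends on the norm, and we have determined it only for $l_p$. We do not know whether the factor $d^\varepsilon$ can be removed in polynomial space. Finally, we made no attempt to reduce the degree of the polynomial space bound, so the light-preprocessing regime of [1] calls for a different construction.

## Appendix A. Proof of Lemma 5

We use round elimination in its information-theoretic form [5, 6]. Bob knows only noisy versions of Alice's blocks. To handle this, we combine Hellinger distance with a Poincaré inequality, an idea from [24, 25].

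The *advantage* of a protocol is the absolute difference between its probabilities of NO for $e=0$ and $e=1$. The coins of a randomized protocol can be fixed without decreasing the advantage, and we do this before each step. Information is measured in nats, and $\mathrm{TV}$ denotes total variation distance.

**Removing Alice's message.** Consider an $r$-round protocol for $\mu_r^e$, with first message $\mathsf m=\mathsf m(q_1,\dots,q_k)$. For fixed $i$ and $u_{-i}$, let $Q_{q_i}$ be the law of $\mathsf m$ given $q_i$. Let $\bar Q$ be its average over $q_i\sim\mathcal N(0,b^2\mathrm{Id})$. Neither depends on $e$. We claim that
$$\mathbb E\,\mathrm{TV}(Q_{q_i},\bar Q)\le\sqrt{\frac{2ab^2}{k\sigma^2}} .\tag{3}$$

For the analysis, let all $k$ pairs $(q_i,u_i)$ be linked and independent, and write $u=(u_1,\dots,u_k)$. Given $u$, the blocks $q_i$ are independent, so
$$\sum_iI(\mathsf m;q_i\mid u)\le H(\mathsf m)\le a .$$
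Regard $f(q_i)=\sqrt{Q_{q_i}}$ as a Euclidean vector indexed by messages. Its variance is the sum of the variances of its coordinates. The law of $\mathsf m$ given $(u,q_i)$ is $Q_{q_i}$. Since $\mathrm{KL}(Q\,\|\,Q')\ge|\sqrt Q-\sqrt{Q'}|^2$, we get
$$\mathbb E\,\mathrm{Var}(f\mid u)\le I(\mathsf m;q_i\mid u).$$

Fix $u_{-i}$. Corresponding coordinates of $q_i$ and $u_i$ are Gaussian with squared correlation $1-\sigma^2/b^2$. Expanding $f$ in Hermite polynomials gives $\mathrm{Var}(\mathbb E[f\mid u_i])\le(1-\sigma^2/b^2)\mathrm{Var}f$. By the law of total variance,
$$\mathrm{Var}f\le\frac{b^2}{\sigma^2}\,\mathbb E\,\mathrm{Var}(f\mid u_i).$$
Let $q_i'$ be an independent copy of $q_i$. By convexity and the inequality $\mathrm{TV}(Q,Q')\le|\sqrt Q-\sqrt{Q'}|$,
$$\mathbb E_{q_i}\mathrm{TV}(Q_{q_i},\bar Q)\le\mathbb E|f(q_i)-f(q_i')|\le\sqrt{2\,\mathrm{Var}f}.$$
Averaging over $u_{-i}$ and $i$, with Jensen's inequality, proves (3).

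Now let the players hold $(q_i,Z')\sim\nu_r^e$. With public coins they draw $i$, $u_{-i}$ and $\mathsf m\sim\bar Q$. Alice privately draws the other blocks of $q$ from their conditional law given $(i,u_{-i},q_i,\mathsf m)$, or arbitrarily if $\mathsf m$ is impossible. The players then continue the protocol from Bob's first message.

In the original protocol, given $(i,u_{-i},q_i)$, the message and the other blocks are independent of $Z'$. So for each $e$, the total variation distance between the simulated and the original execution is at most the bound in (3).

**Removing Bob's message.** The new protocol begins with a message $\mathsf m'=\mathsf m'(Z_1,\dots,Z_\ell)$ of $w$ bits. The $Z_j$ are independent, so $\sum_jI(\mathsf m';Z_j)\le w$. By Pinsker's inequality, the law of $\mathsf m'$ given $Z_j$ is within total variation distance $\sqrt{w/(2\ell)}$ of its unconditional law, on average over $j$ and $Z_j$.

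Let the players hold $(q,Z)\sim\mu_{r-1}^e$. With public coins they draw $j$, and they draw $\mathsf m'$ from its unconditional law. Bob sets $Z_j=Z$ and draws the other copies conditioned on $(Z_j,\mathsf m')$, or arbitrarily if $\mathsf m'$ is impossible. In the original execution, given $(j,Z_j)$, the message and the other copies are independent of $q$. So the simulation error is at most $\sqrt{w/(2\ell)}$ for each $e$.

**Conclusion.** The two steps give an $(r-1)$-round protocol for $\mu_{r-1}^e$. They decrease the advantage by at most
$$2\sqrt{\frac{2ab^2}{k\sigma^2}}+2\sqrt{\frac w{2\ell}}\le\frac{2\sqrt{2/500}+2\sqrt{1/1000}}t<\frac1{5t}.$$
With no rounds the advantage is zero, because Alice's marginal does not depend on $e$. Hence the original advantage is at most $1/5$. ∎

## Appendix B. Proof of Theorem 2

We may assume that $c\le d$. Put $s=t(a+w)$. Let $q$ be uniform in the $l_p$ ball $\mathcal B$ of radius $d$, and let
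$$P_q=\{q+2ce_i:\ i\le d\},$$
where $e_i$ is the standard basis. All these points have norm at most $3d\le d^2$ and are at distance $2c$ from $q$.

Fix a random string for which the query $q$ on the data $P_q$ answers NO for at least half of $\mathcal B$. Some set $U$ of such queries, with $\mathrm{vol}\,U\ge2^{-s-1}\mathrm{vol}\,\mathcal B$, shares one transcript. For $q,q'\in U$, the query $q'$ on the data $P_q$ follows that transcript and answers NO. Therefore $\|q+2ce_i-q'\|_p>1$ for every $i$.

Let $U'=\{x:\mathrm{dist}(x,U)<1/2\}$, with distance measured in $l_p$. Then $U'$ is disjoint from each translate $U'+2ce_i$. Also
$$\mathrm{vol}\,U'\le\Big(1+\frac1{2d}\Big)^d\,\mathrm{vol}\,\mathcal B\le2^{s+2}\,\mathrm{vol}\,U .$$

Define $\lambda$ by $e^{\lambda/2}=2^{s+2}$, so that $\lambda\le2s$, and put
$$f(x)=\max\big\{e^{\lambda(1/2-\mathrm{dist}(x,U))}-1,\ 0\big\}.$$
This Lipschitz function vanishes outside $U'$ and is at least $2^{s+1}$ on $U$. Thus $\int f\ge\frac12\mathrm{vol}\,U'$.

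Let $p'$ be the exponent dual to $p$. Almost everywhere $\|\nabla f\|_{p'}\le\lambda(f+1)\mathbf 1_{U'}$, and hence $\int\|\nabla f\|_{p'}\le3\lambda\int f$. By the disjointness of the translates,
$$2\int f=\int|f(x+2ce_i)-f(x)|\,dx\le2c\int|\partial_if| .$$
Summing over $i$ and applying Hölder's inequality gives
$$d\int f\le c\,d^{1/p}\int\|\nabla f\|_{p'}\le6s\,c\,d^{1/p}\int f .$$
Since $\int f>0$, we obtain $c\ge d^{1-1/p}/(6s)$. ∎
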